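# Fair Clustering with Outliers in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study clustering where each cluster must contain every group in a proportion between given bounds, and up to $z$ points may be discarded as outliers. For $k$-median and $k$-means, the known constant-factor algorithms for this problem take time exponential in $k$ and $z$. We give polynomial-time constant-factor algorithms for every fixed choice of the proportion bounds. They open at most $k$ centers, discard at most $z$ points, and violate the bounds by at most two points. With two groups and an integer balance parameter there is no violation. For arbitrary bounds and any number of groups, we obtain ratio $4$ for $k$-center and a logarithmic ratio for $k$-median. Finally, we show that a constant ratio for $k$-median independent of the bounds would give a constant ratio for capacitated $k$-median.

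## 1 Introduction

Clustering is used to segment customers, assign students to schools and build features for later decisions. When the data describe people, a cluster dominated by one demographic group can expose that group to a different outcome than everyone else.

The standard remedy is the *group fairness* constraint of Chierichetti et al. (2017), Bercea et al. (2019) and Bera et al. (2019). It gives each group an interval, and the group's share of every cluster must lie in that interval. For example, a group that makes up a quarter of the data might be required to make up between 20% and 30% of each cluster. If a small additive violation is tolerated, then $k$-center, $k$-median and $k$-means all have constant-factor approximations under this constraint.

These algorithms must cluster every point, so a few corrupted records can dictate the solution. In ordinary ("vanilla") clustering, this is handled by allowing $z$ outliers (Charikar et al., 2001), and constant factors are again known. Combining the two is difficult. A vanilla outlier algorithm may discard exactly the points that fairness needs, and which points are needed depends on the centers. To our knowledge, no polynomial-time constant-factor algorithm was known for fair $k$-median or $k$-means with outliers. This was so even for two groups in ratio $1:1$, and even with additive violation.

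We give such algorithms through a black-box reduction to vanilla clustering with outliers. We ignore $k$ and compute, for each amount of mass, the cheapest way to pack that much of the data into small fair pieces. An intermediate value argument shows that one of these packings contains a near-optimal solution.

**Outline and Contributions:** Sections 2 and 3 cover earlier work and notation. Section 4 states the problem and defines a parameter $\gamma$, which depends only on the proportion bounds and is at least the smallest lower bound. Section 5 gives the following polynomial-time guarantees, where $N$ is the size of the metric space. All of them respect $k$ and $z$ exactly.

| Objective | Proportion bounds | Ratio | Additive violation |
|---|---|---|---|
| $k$-median | any | $22/\gamma$ | 2 |
| $k$-means | any | $478/\gamma$ | 2 |
| $k$-median, $k$-means | two groups, balance $1/t$ | $O(t)$ | 0 |
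| $k$-center, $k$-supplier | any | $4$ and $5$ | 2 |
| $k$-median | any | $O(\log N)$ in expectation | 2 |

We do not remove the dependence on $\gamma$ in the first two rows. Section 5.3 shows that doing so would give a constant factor for clustering with hard capacities. The proofs are in the appendices.

## 2 Additional Related Work

Without outliers, Chierichetti et al. (2017) split the data into small fair sets, called fairlets, and cluster those. This gives an $O(t)$-approximation for $k$-median with two groups and balance $1/t$. Our atoms are fractional fairlets. Bercea et al. (2019) and Bera et al. (2019) handle general bounds by taking vanilla centers and rounding an assignment LP. The former obtain ratios $3$ for $k$-center and $5$ for $k$-supplier, and we use their flow rounding.

Dai et al. (2022) use tree embeddings to get an exactly fair $O(\log k)$-approximation for $k$-median in time $n^{O(\ell)}$, where $\ell$ is the number of groups. Vakilian (2026) combines tree embeddings with a scalar repair step for pairwise fairness. Our logarithmic bound is in the same spirit. Bandyapadhyay et al. (2024) reduce soft uniform capacitated $k$-median to exactly fair $k$-median. Our reduction uses outliers to encode hard nonuniform capacities, and it survives additive violation.

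Without fairness, Chen (2008) gave the first constant factor for $k$-median with outliers. Krishnaswamy et al. (2018) improved it and covered $k$-means. Chakrabarty et al. (2020) give a $2$-approximation for $k$-center with outliers, and we reuse their filtering step.

## 3 Preliminaries and Previous Outlier Models

### 3.1 Preliminaries

Let $P$ be a set of $n$ points, $F$ a set of candidate centers, and $d$ a metric on $P\cup F$. Points may be co-located. Put $N=|P\cup F|$ and $m=n-z\ge1$.

A *solution* consists of centers $S\subseteq F$ with $|S|\le k$, inliers $I\subseteq P$ with $|I|\ge m$, and an assignment $\phi:I\to S$. Its cost is
$$\sum_{j\in I}d(j,\phi(j))^p,$$
with $p=1$ for $k$-median and $p=2$ for $k$-means. For $k$-supplier the cost is $\max_{j\in I}d(j,\phi(j))$, and $k$-center is the case $F=P$.

We use the following result as a black box.

**Theorem 3.1** (Krishnaswamy et al., 2018). *Fix $\varepsilon>0$. In any finite metric, the problem of choosing at most $k$ centers from $F$ and serving a prescribed number of points at minimum cost has a polynomial-time $\rho_p$-approximation, where $\rho_1=7.081+\varepsilon$ and $\rho_2=53.002+\varepsilon$.*

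The points are partitioned into groups, or colors, $P_1,\dots,P_\ell$. We write $C_s=\phi^{-1}(s)$ and $C_{s,h}=C_s\cap P_h$. For $v\in\mathbb R^P_{\ge0}$ we write $v(A)=\sum_{j\in A}v_j$ and $|v|=v(P)$.

### 3.2 Previous Outlier Models in Fair Clustering

The closest works are Dabas et al. (2023) and Jaiswal and Kumar (2023). They reduce constrained $k$-median and $k$-means with outliers, including the fair versions, to instances without outliers. Their algorithms achieve constant ratios and need no violation, but the running time is exponential in $k$ and $z$.

Arutyunova et al. (2026) use outliers to attain exact group ratios under the $k$-center objective. Our $k$-center result covers arbitrary intervals, at the price of additive violation. A different model limits the number of outliers from each group and leaves the clusters unconstrained (Bandyapadhyay et al., 2019; Almanza et al., 2022).

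## 4 Problem Statement

We are given rational bounds $0\le l_h\le u_h\le1$. In *fair clustering with outliers* we seek a cheapest solution satisfying
$$l_h|C_s|\le|C_{s,h}|\le u_h|C_s|\qquad\text{for all } s\in S,\ h\in[\ell].\tag{1}$$
A solution is *2-violating* if
$$l_h|C_s|-2\le|C_{s,h}|\le u_h|C_s|+2\qquad\text{for all } s\in S,\ h\in[\ell].$$

We assume that (1) is feasible and fix an optimal solution $(S^*,I^*,\phi^*)$. Its cost is $\mathrm{OPT}$ and its largest assignment distance is $R^*$. All ratios are measured against this exactly fair optimum.

The permitted proportions form the polytope
$$\Pi=\Big\{w\in\mathbb R^\ell:\ \sum_h w_h=1,\ \ l_h\le w_h\le u_h\ \text{ for all } h\Big\}.$$
Let $\gamma$ be the smallest positive coordinate of any vertex of $\Pi$. Clearly $\gamma\ge\min_h l_h$.

At a vertex, at least $\ell-1$ coordinates equal one of their bounds. Hence $\gamma\ge1/q$ whenever all bounds are multiples of $1/q$. This holds for any number of groups, even when the lower bounds are zero.

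## 5 Algorithms and Theoretical Analysis

We begin with three observations. Call $v\in\mathbb R^P_{\ge0}$ *fair* if $l_h|v|\le v(P_h)\le u_h|v|$ for all $h$. Sums and nonnegative multiples of fair vectors are fair.

A *fractional assignment* is a family $(v^s)_{s\in S}$ of fair vectors with $\sum_s v^s\le\mathbf 1$. Its mass is $\sum_s|v^s|$ and its cost is $\sum_{s,j}v^s_j\,d(s,j)^p$. The first observation is that rounding can recover a small loss of mass.

**Lemma 5.1.** *Let $0\le\theta<1$. A fractional assignment of mass at least $m-\theta$ and cost $c$ can be rounded in polynomial time to a 2-violating solution with $m$ inliers and cost at most $c/(1-\theta)$. Point $j$ is assigned to $s$ only if $v^s_j>0$.*

An *atom* is obtained by choosing a vertex $w$ of $\Pi$ and, for each color $h$ with $w_h>0$, putting weight $w_h$ on one point of $P_h$. Thus an atom $a$ is a fair vector with $|a|=1$ whose nonzero entries are at least $\gamma$.

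**Lemma 5.2.** *Every fair vector $v$ can be written in polynomial time as a nonnegative combination of at most $n\ell$ atoms, each supported in $\operatorname{supp}v$.*

For an atom $a$, define
$$D(a,i)=\max_{j\in\operatorname{supp}a}d(i,j),\qquad D(a,S)=\min_{i\in S}D(a,i),\qquad r(a)=D(a,F).$$
A *packing* $Y$ is a family of atoms with weights $y_a>0$ such that $\sum_a y_a\,a\le\mathbf 1$. It is an *$R$-packing* if all its atoms have $r(a)\le R$. Put
$$\operatorname{mass}(Y)=\sum_a y_a,\qquad \operatorname{spread}(Y)=\sum_a y_a\,r(a)^p.$$

For fixed $R$, let $M_{\max}\le n$ be the largest mass of an $R$-packing. Let $\sigma(M)$ be the least spread of an $R$-packing of mass $M$. It is computed by the following LP, which has a vector $v^{i,r}$ for each $i\in F$ and each distance $r\le R$ from $i$ to a point:
$$
\begin{aligned}
\min\quad&\sum_{i,r}r^p\,|v^{i,r}|\\
\text{s.t.}\quad&\sum_{i,r}|v^{i,r}|=M,\qquad \sum_{i,r}v^{i,r}\le\mathbf 1,\\
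&v^{i,r}\text{ is fair and supported within distance } r \text{ of } i.
\end{aligned}\tag{2}
$$
Indeed, a packing gives a solution of (2) whose value is its spread, by placing each atom in a ball that attains $r(a)$. Conversely, Lemma 5.2 turns a solution of (2) into an $R$-packing whose spread is at most its value.

As an LP value function, $\sigma$ is continuous on $[0,M_{\max}]$. It is nondecreasing because packings can be scaled down, and it is at most $nR^p$.

For the analysis, split a packing $Y$ into $Y^{\rm in}$, the atoms whose support meets $I^*$, and the remainder $Y^{\rm out}$. The third observation follows from exchanging $Y^{\rm in}$ for the optimal solution.

**Lemma 5.3.** *Let $R=R^*$ and let $Y$ be an $R$-packing.*

1. *If $\operatorname{mass}(Y)=M_{\max}$, then $\operatorname{mass}(Y^{\rm in})\ge m$.*
2. *If $\operatorname{mass}(Y^{\rm in})\le m$ and $\operatorname{spread}(Y)\le\sigma(\operatorname{mass}(Y))+\delta$, then $\operatorname{spread}(Y^{\rm in})\le \mathrm{OPT}/\gamma+\delta$.*

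### 5.1 Our Algorithm: SweepAlg

Consider moving continuously through cheapest packings, from mass $0$ to mass $M_{\max}$. By part 1 of Lemma 5.3, at some moment $Y^{\rm in}$ has mass exactly $m$. By part 2, it is cheap at that moment. We cannot recognize this moment, since we do not know $I^*$, so we try polynomially many. Fix a rational constant $\eta\in(0,1/4]$.

> **Algorithm 1: GetPackings$(R)$**
> 1. Set $T=\lceil n/\eta\rceil$ and $\delta=\eta R^p$. Set $M_0=0$ and let $X_0$ be the empty packing.
> 2. For $e=1,\dots,T$, use (2) to compute $M_e=\max\{M:\sigma(M)\le e\delta\}$ and an $R$-packing $X_e$ of mass $M_e$ and spread $\sigma(M_e)$.
> 3. Return the packings $(1-\frac iT)X_e+\frac iT X_{e+1}$ for $0\le e<T$ and $0\le i\le T$, in lexicographic order of $(e,i)$.

**Lemma 5.4.** *GetPackings$(R^*)$ returns some packing $Y$ with $\operatorname{mass}(Y^{\rm in})\ge m-\eta$ and*
$$\sum_{a\in Y^{\rm in}}y_a\,D(a,S^*)^p\le 3^p(1+\eta)\,\mathrm{OPT}/\gamma .$$

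Once the packing is fixed, fairness needs no more attention, because any union of atoms is fair. We therefore treat atoms as the clients of a vanilla instance. Identify an atom with its support and a center $i$ with $\{i\}$, and use the Hausdorff metric on these sets. The distance from $a$ to $i$ is then exactly $D(a,i)$.

> **Algorithm 2: SweepAlg**
>
> For each point–center distance $R$ and each nonempty $Y$ in GetPackings$(R)$:
> 1. Let $A$ be the number of atoms of $Y$. Set $\kappa=\lceil A/\eta\rceil$ and $m'=\lceil\kappa(m-2\eta)\rceil$.
> 2. Create $\lfloor\kappa y_a\rfloor$ clients for each atom $a$. Skip $Y$ if there are fewer than $m'$ clients.
> 3. Use Theorem 3.1 to choose centers $S$ and serve $m'$ clients.
> 4. Give each served client weight $(m-2\eta)/m'$, forming a packing $\widehat Y$.
> 5. Send each atom of $\widehat Y$ whole to a center attaining $D(a,S)$, and round by Lemma 5.1.
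>
> Return the cheapest solution found.

**Theorem 5.1.** *SweepAlg runs in polynomial time and returns a 2-violating solution of cost at most*
$$\frac{1+\eta}{1-2\eta}\cdot\frac{3^p\rho_p}{\gamma}\cdot\mathrm{OPT}.$$
*For small enough $\eta$ and $\varepsilon$, the ratio is at most $22/\gamma$ for $k$-median and $478/\gamma$ for $k$-means.*

The exponent of the running time does not depend on $\ell$ or $\gamma$. In the model of Chierichetti et al. (2017), a different last step removes the violation.

**Theorem 5.2.** *Suppose there are two colors with $l_h=\frac1{t+1}$ and $u_h=\frac t{t+1}$ for an integer $t\ge1$. Then fair $k$-median and fair $k$-means with outliers have polynomial-time $O(t)$-approximations that satisfy (1) exactly.*

### 5.2 The $k$-Center Objective

For $k$-center only a packing of maximum mass is needed, and $\gamma$ plays no role. The dual of the packing LP puts a price on each point. Every fair solution of radius $R^*$ covers points of total price at least $m$. Conversely, every set of price at least $m$ has fair mass $m$ nearby. It therefore suffices to solve a vanilla outlier problem with the prices as weights.

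**Theorem 5.3.** *For arbitrary bounds, a 2-violating solution can be found in polynomial time with radius at most $4R^*$ for $k$-center and at most $5R^*$ for $k$-supplier.*

### 5.3 $k$-Median with Arbitrary Bounds

When $\gamma$ is tiny, a tree embedding does better than Theorem 5.1. A direct dynamic program would track $\ell$ counts per subtree. We show that it is enough to track their sum.

**Theorem 5.4.** *For arbitrary bounds and any number of colors, a randomized polynomial-time algorithm returns a 2-violating $k$-median solution of expected cost $O(\log N)\cdot\mathrm{OPT}$.*

In *capacitated* $k$-median or $k$-means, center $i$ can be opened once and serves at most $U_i$ clients, and all clients must be served. To our knowledge, the best polynomial-time ratio for capacitated $k$-median is $O(\log k)$ (Adamczyk et al., 2019). As usual, we consider instances in which clients and centers are distinct and all distances between distinct points are polynomially bounded positive integers.

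**Theorem 5.5.** *Let $p\in\{1,2\}$. Suppose a polynomial-time algorithm finds a 2-violating solution of cost at most $c\cdot\mathrm{OPT}$ for two colors and arbitrary bounds. Then the capacitated problem with the same $p$ has a polynomial-time $2c$-approximation.*

Outliers are essential to this barrier. Without them, the ratios of Bercea et al. (2019) do not depend on the bounds.

### 5.4 Failure of Vanilla Centers

One might try to take the centers from a vanilla outlier algorithm and then assign the points fairly. This has no finite ratio.

Let $k=1$, $F=P$ and $m=8$, and require a $1:1$ ratio. On a line, place eight red points at $0$, four red points at $\Lambda$, and four blue points at $\Lambda+1$. The vanilla optimum costs zero, so any vanilla approximation opens its center at $0$. A 2-violating solution needs at least two blue points, so with this center it costs at least $2\Lambda^p$. However, $\mathrm{OPT}\le4$.

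## A Useful Fact

**Fact A.1.** *Consider a network with finite integer lower and upper bounds and nonnegative costs. Let $m$ be an integer and $0\le\theta<1$. If there is a feasible flow of value $m-\theta$ and cost $c$, then an integral feasible flow of value $m$ and cost at most $c/(1-\theta)$ can be found in polynomial time.*

*Proof.* Add an arc from the sink to the source with bounds $m-1$ and $m$. The circulation polytope is integral, so the given flow is a convex combination of integral flows of value $m-1$ or $m$. Those of value $m$ have total weight $1-\theta$, so one of them costs at most $c/(1-\theta)$. A minimum-cost flow computation finds one that is at least as cheap. ∎

## B Omitted Proofs

### Proof of Lemma 5.2

Assume $v\neq0$. The vector $(v(P_h)/|v|)_h$ lies in $\Pi$. By Carathéodory's theorem, we can compute at most $\ell$ vertices $w^e$ of $\Pi$ and coefficients $\mu_e>0$ such that $v(P_h)=\sum_e\mu_ew^e_h$ for all $h$.

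Fix $e$. For each color $h$ with $w^e_h>0$, divide $[0,1]$ into intervals, one of length $v_j/v(P_h)$ for each $j\in P_h$. The common refinement of these divisions has at most $n$ pieces of positive length.

Each piece $J$ selects one point of $\operatorname{supp}v$ from each of these colors. Together with $w^e$, these points define an atom. Give it coefficient $\mu_e|J|$. A point $j\in P_h\cap\operatorname{supp}v$ then receives total weight
$$\sum_e\mu_ew^e_h\cdot\frac{v_j}{v(P_h)}=v_j. \qquad ∎$$

### Proof of Lemma 5.3

Apply Lemma 5.2 to the indicator vector of each optimal cluster. This gives an $R^*$-packing $X^*$ with $\sum_a x^*_a\,a=\mathbf 1_{I^*}$, and hence with mass $|I^*|\ge m$.

The nonzero entries of an atom are at least $\gamma$. So an atom $a$ from the cluster of $s$ satisfies
$$r(a)^p\le D(a,s)^p\le\frac1\gamma\sum_j a_j\,d(j,s)^p .$$
Summing with weights $x^*_a$ gives $\operatorname{spread}(X^*)\le\mathrm{OPT}/\gamma$.

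The atoms of $Y^{\rm out}$ avoid $I^*$. Therefore $Y^{\rm out}+\theta X^*$ is an $R^*$-packing for every $\theta\in[0,1]$.

For part 1, take $\theta=1$. Then $\operatorname{mass}(Y^{\rm out})+m\le M_{\max}=\operatorname{mass}(Y)$, as required.

For part 2, take $\theta=\operatorname{mass}(Y^{\rm in})/|I^*|\le1$. The new packing has the same mass as $Y$, so
$$\operatorname{spread}(Y)-\delta\le\sigma(\operatorname{mass}(Y))\le\operatorname{spread}(Y^{\rm out})+\mathrm{OPT}/\gamma .$$
Subtracting $\operatorname{spread}(Y^{\rm out})$ proves the claim. ∎

### Proof of Lemma 5.4

*Every listed packing is nearly cheapest.* We claim that $\sigma(M_{e+1})\le\sigma(M_e)+\delta$. This is clear if $e=0$ or $M_e=M_{\max}$. Otherwise continuity gives $\sigma(M_e)=e\delta$, while $\sigma(M_{e+1})\le(e+1)\delta$.

A convex combination $Y$ of $X_e$ and $X_{e+1}$ has mass at least $M_e$ and spread at most $\sigma(M_{e+1})$. Since $\sigma$ is nondecreasing,
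$$\operatorname{spread}(Y)\le\sigma(\operatorname{mass}(Y))+\delta .\tag{3}$$

*Choosing $Y$.* Since $T\delta\ge nR^p$, we have $M_T=M_{\max}$. Along the list, $\operatorname{mass}(Y^{\rm in})$ starts at $0$. By Lemma 5.3(1), it ends at $m$ or more. Between $X_e$ and $X_{e+1}$ it is affine in $i$ with values in $[0,n]$, so each step changes it by at most $n/T\le\eta$.

Let $Y$ be the first packing with $\operatorname{mass}(Y^{\rm in})\ge m-\eta$. Then $\operatorname{mass}(Y^{\rm in})<m$. We also have $\delta=\eta(R^*)^p\le\eta\,\mathrm{OPT}$ and $\gamma\le1$. So (3) and Lemma 5.3(2) give
$$\operatorname{spread}(Y^{\rm in})\le(1+\eta)\,\mathrm{OPT}/\gamma .\tag{4}$$

*Distance to $S^*$.* For each $a\in Y^{\rm in}$, pick a point $j(a)\in I^*\cap\operatorname{supp}a$ and put $d_a=d(j(a),\phi^*(j(a)))$. An atom with $j(a)=j$ has $a_j\ge\gamma$, and $\sum_a y_aa_j\le1$. So the atoms with $j(a)=j$ have total weight at most $1/\gamma$, and
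$$\sum_{a\in Y^{\rm in}}y_a\,d_a^p\le\mathrm{OPT}/\gamma .\tag{5}$$

The support of $a$ has diameter at most $2r(a)$. By the triangle inequality and convexity,
$$D(a,S^*)^p\le\big(d_a+2r(a)\big)^p\le3^{p-1}\big(d_a^p+2r(a)^p\big).$$
Sum this over $Y^{\rm in}$ with weights $y_a$, and apply (4) and (5). ∎

### Proof of Theorem 5.1

There are at most $n|F|$ values of $R$ and $O(T^2)$ packings for each. Every packing has polynomially many atoms and yields at most $\kappa n$ clients. So the running time is polynomial.

Each served client gets weight at most $1/\kappa$. Hence the weight of an atom in $\widehat Y$ is at most its weight in $Y$, and $\widehat Y$ is a packing of mass $m-2\eta$. Step 5 therefore starts from a fractional assignment of that mass. Since $|a|=1$, its cost is at most $\sum_a\hat y_aD(a,S)^p$. By Lemma 5.1, every solution found is 2-violating and has $m$ inliers.

Now take $R=R^*$ and the packing $Y$ of Lemma 5.4. The number of clients created from $Y^{\rm in}$ is at least
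$$\kappa(m-\eta)-A\ge\kappa(m-2\eta).$$
This number is an integer, so it is at least $m'$. The centers $S^*$ serve these clients at cost at most $\kappa\,3^p(1+\eta)\mathrm{OPT}/\gamma$. Theorem 3.1 then gives
$$\sum_a\hat y_a\,D(a,S)^p\le\Gamma:=\rho_p\,3^p(1+\eta)\,\mathrm{OPT}/\gamma .\tag{6}$$
Rounding with $\theta=2\eta$ costs at most $\Gamma/(1-2\eta)$. Finally, $3\cdot7.081<22$ and $9\cdot53.002<478$. ∎

### Proof of Theorem 5.2

Here $\gamma=1/(t+1)$. Every atom consists of one red and one blue point, with weights $\frac1{t+1}$ and $\frac t{t+1}$ in some order. We replace Step 5 by the procedure below. It always produces an exactly fair solution, and we bound its cost in the iteration where (6) holds.

*The network.* It has the following arcs.

- From the source to each red point: a *counted* arc of capacity $1$ and an *extra* arc of capacity $t-1$.
- From each blue point to the sink: a counted arc and an extra arc with the same capacities.
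- From each red $j$ to each blue $j'$: an arc of capacity $t$ and cost $D_{jj'}^p$, where $D_{jj'}=\min_{s\in S}\max\{d(j,s),d(j',s)\}$.
- From the sink to the source: an arc of capacity $tn$.

Only red–blue arcs have a cost. The *count* of a circulation is its total flow on counted arcs.

For each atom $a$, send $\hat y_a\frac t{t+1}$ units between its two points. Let $v_j=\sum_a\hat y_aa_j\le1$. The flow through $j$ lies between $v_j$ and $tv_j$. Route $v_j$ on the counted arc of $j$ and the rest on its extra arc. This gives a feasible circulation with count $m-2\eta$ and cost at most $\Gamma$.

*An integral circulation.* Compute a cheapest vertex $f$ of the polytope of circulations with count $m-2\eta$. Only one equation was added to the circulation polytope, and the count is not an integer. So $f$ lies in the interior of an edge of the circulation polytope.

Such an edge has integral endpoints and is parallel to the signed incidence vector $\chi$ of a simple cycle. Thus $f=f_0+\theta\chi$, where $0<\theta<1$ and both $f_0$ and $f_0+\chi$ are integral and feasible. The cycle consists of the nonintegral arcs of $f$. Orient it so that $\chi$ increases the count.

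A simple cycle visits the source at most once, and this changes the count by at most one. The same holds at the sink. So $\chi$ increases the count by at most two. The count of $f_0$ is at most $m-1$, and that of $f_0+\chi$ is at least $m$. Therefore $\theta\ge(1-2\eta)/2\ge1/4$, and $f_0+\chi$ costs at most $4\Gamma$.

*The clusters.* The red–blue arcs used by $f_0+\chi$ form a graph with maximum degree at most $t$ and at least $m$ non-isolated points. Repeatedly delete an edge whose endpoints both have degree at least two. No point becomes isolated, and we are left with stars that have between $1$ and $t$ leaves. Each star satisfies (1).

Send each star to the center $s\in S$ nearest to its hub $j$. For every leaf $j'$ we have
$$d(j,s)\le D_{jj'},\qquad d(j',s)\le d(j',j)+d(j,s)\le3D_{jj'}.$$
The clusters are unions of stars, so they satisfy (1). The total cost is at most $4(3^p+1)\Gamma=O(t)\cdot\mathrm{OPT}$. ∎

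### Proof of Theorem 5.3

We try all point–center distances $R$ and keep the smallest for which system (7) below is feasible.

*Prices.* Solve the LP that maximizes $\sum_{i\in F}|v^i|$ subject to $\sum_iv^i\le\mathbf 1$, where each $v^i$ is fair and supported within distance $R$ of $i$. Let $(v^i)$ be optimal, and let $\pi\in\mathbb R^P_{\ge0}$ be optimal dual multipliers for $\sum_iv^i\le\mathbf 1$.

By LP duality, each $v^i$ maximizes $|v|-\langle\pi,v\rangle$ over its cone, so this maximum is zero. Together with complementary slackness, this gives:

- (a) $\langle\pi,v\rangle\ge|v|$ for every fair $v$ supported within distance $R$ of some $i\in F$;
- (b) $\langle\pi,v^i\rangle=|v^i|$ for every $i$;
- (c) $\sum_iv^i_j=1$ whenever $\pi_j>0$.

*Centers.* Let $F_j=\{i\in F:d(i,j)\le R\}$. Find $x\in\mathbb R^F_{\ge0}$ and $c\in[0,1]^P$ with
$$\sum_ix_i\le k,\qquad c_j\le\sum_{i\in F_j}x_i\ \text{ for all } j,\qquad\sum_j\pi_jc_j\ge m.\tag{7}$$
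For $R=R^*$, applying (a) to the optimal clusters gives $\pi(I^*)\ge m$. So the indicators of $S^*$ and $I^*$ satisfy (7), and the chosen $R$ is at most $R^*$.

We filter the points with $c_j>0$ as in Chakrabarty et al. (2020). Pick a remaining point $j$ of largest $c_j$ as a *leader*. Remove the set $G_j$ of remaining points $j'$ with $F_{j'}\cap F_j\ne\emptyset$, and repeat. The leaders have disjoint sets $F_j$, so
$$\sum_{\text{leaders } j}c_j\le k,\qquad\sum_{\text{leaders } j}c_j\,\pi(G_j)\ge m .$$

Select the $k$ sets $G_j$ of largest price, or all of them if there are fewer. Since $c_j\le1$, their union $G$ has $\pi(G)\ge m$. For $k$-center, open their leaders, so that every point of $G$ is within $2R$ of a center. For $k$-supplier, open one center from each of their sets $F_j$, which gives distance $3R$.

*Assignment.* Let $H$ be the set of $i$ such that $\operatorname{supp}v^i$ meets $G$. By (b) and (c),
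$$\sum_{i\in H}|v^i|=\sum_{i\in H}\langle\pi,v^i\rangle\ge\sum_{j\in G}\pi_j\sum_{i\in F}v^i_j=\pi(G)\ge m .$$
For each $i\in H$, send all of $v^i$ to the open center nearest to some point of $G\cap\operatorname{supp}v^i$. The support of $v^i$ has diameter at most $2R$. So this fractional assignment has radius at most $4R$ for $k$-center and $5R$ for $k$-supplier. Lemma 5.1 rounds it without increasing the radius. ∎

### Proof of Theorem 5.4

Scale the metric so that all nonzero distances exceed $1$. Fakcharoenphol et al. (2004) show how to sample nested partitions $\mathcal A_0,\dots,\mathcal A_L=\{P\cup F\}$ in polynomial time such that the parts of $\mathcal A_i$ have diameter at most $2^i$ and, for all $x,y$,
$$\mathbb E\sum_{i:\ \mathcal A_i\text{ separates }x,y}2^i\le O(\log N)\,d(x,y).\tag{8}$$

For $A\subseteq P\cup F$, put $n_h(A)=|A\cap P_h|$ and
$$g_A(\tau)=\min_{W\in\tau\Pi}\ \sum_h\big(W_h-n_h(A)\big)^+ .$$
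This value is computable by an LP. Fair clusters of total size $\tau$ with centers in $A$ must take at least $g_A(\tau)$ points from outside $A$.

A *load vector* is a vector $\lambda\in\mathbb Z^F_{\ge0}$ with at most $k$ nonzero entries, $m\le\lambda(F)\le n$, and $g_{P\cup F}(\lambda(F))=0$. Write $\lambda(A)$ for the total load of the centers in $A$, and define
$$G_i=\sum_{A\in\mathcal A_i}g_A(\lambda(A)),\qquad\Phi(\lambda)=\sum_{i<L}2^iG_i .$$

The algorithm minimizes $\Phi$ by dynamic programming over the partitions. A state consists of a part, its number of open centers and its total load, and children are combined one at a time. The algorithm then opens $S=\operatorname{supp}\lambda$, computes a cheapest fractional assignment of mass $m$ by an LP, and applies Lemma 5.1.

The optimal cluster sizes form a load vector. For it, $G_i$ is at most the number of inliers that $\mathcal A_i$ separates from their centers. By (8), $\mathbb E\min\Phi\le O(\log N)\,\mathrm{OPT}$. It remains to show that every load vector admits a fractional assignment of mass $\lambda(F)$ and cost at most $18\Phi(\lambda)$.

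A *demand* is a family $w=(w^s)_{s\in S}$ with $w^s\in\lambda_s\Pi$. Its *deficit* in $A$ is
$$\operatorname{def}_A(w)=\sum_h\Big(\sum_{s\in A\cap S}w^s_h-n_h(A)\Big)^+ .$$

**Claim B.1.** *For every demand $w$ and set $A$, there is a demand $w'$ that agrees with $w$ outside $A$ and satisfies $\operatorname{def}_A(w')=g_A(\lambda(A))$ and $\|w'-w\|_1\le4\operatorname{def}_A(w)$.*

*Proof.* Let $W=\sum_{s\in A\cap S}w^s$ and $\Delta=\operatorname{def}_A(w)$. Among the minimizers defining $g_A(\lambda(A))$, let $W'$ be closest to $W$ in $\ell_1$.

Suppose $W'_h<\min\{W_h,n_h(A)\}$ for some $h$. Some other color $h'$ has $W'_{h'}>W_{h'}$. Shifting a little mass in $W'$ from $h'$ to $h$ preserves feasibility, does not increase the deficit, and moves closer to $W$. This is a contradiction. Since $W$ and $W'$ have the same sum, it follows that
$$\sum_h(W'_h-W_h)^+=\sum_h(W_h-W'_h)^+\le\Delta .$$

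For each $h$, move the entries $w^s_h$ with $s\in A$ in one direction, within their intervals $[l_h\lambda_s,u_h\lambda_s]$, until they sum to $W'_h$. This changes $w$ by at most $2\Delta$ in $\ell_1$. The sums $\sum_hw^s_h$ may now differ from $\lambda_s$, and their total excess is at most $\Delta$.

If some center $s\in A$ has an excess, then another center $s'\in A$ has a shortfall. Let $b$ be the smaller of the two amounts, and put $x=w^s/\lambda_s$ and $x'=w^{s'}/\lambda_{s'}$. We can transfer up to
$$(x_h-x'_h)^+\,\frac{\lambda_s\lambda_{s'}}{\lambda_s+\lambda_{s'}}$$
units of color $h$ from $s$ to $s'$ while both proportions stay between $x'_h$ and $x_h$, and hence in $[l_h,u_h]$.

Since $\sum_h(x_h-x'_h)\ge b/\lambda_s+b/\lambda_{s'}$, these limits sum to at least $b$. Transfer exactly $b$ units. This corrects one of the two centers and preserves $W'$. Repeating the step corrects all centers and changes $w$ by at most another $2\Delta$. ∎

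Start from any demand and apply the claim to each part of $\mathcal A_0$, obtaining $w^{(0)}$. For $i=1,\dots,L$, obtain $w^{(i)}$ from $w^{(i-1)}$ by applying the claim to each part of $\mathcal A_i$. The deficit of a part is at most the sum of the deficits of its children, so
$$\|w^{(i)}-w^{(i-1)}\|_1\le4G_{i-1}.$$

Let $w=w^{(L)}$ and $E_i=\sum_{A\in\mathcal A_i}\operatorname{def}_A(w)$. Deficits are $1$-Lipschitz in $\ell_1$. Therefore $E_L=0$ and
$$E_i\le G_i+4\sum_{i\le i'<L}G_{i'},\qquad\text{so}\qquad\sum_{i<L}2^iE_i\le9\Phi(\lambda).$$

Now meet the demand $w$ from the bottom up. Within each part of $\mathcal A_i$ and each color, fractionally assign unused points to unmet demand until one of the two runs out. After level $i$, the total unmet demand is exactly $E_i$, so all demand is met at the end.

Level $0$ costs nothing, and level $i\ge1$ costs at most $2^iE_{i-1}$. The total cost is at most $18\Phi(\lambda)$. Scaling down to mass $m$ does not increase it. ∎

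### Proof of Theorem 5.5

Take a feasible capacitated instance with $\nu$ clients, integer capacities $U_i\le\nu$, distances in $\{1,\dots,\Delta\}$, and optimum $\mathrm{OPT}_c$. Every feasible solution is a $\Delta^p$-approximation, so we may assume $c\le\Delta^p$.

Put $W=12k+2$ and $q=W\nu\Delta^{2p}$. Place $W$ red points at each client and $qWU_i$ blue points at each candidate center $i$. Require the proportions to be exactly $\frac1{q+1}$ red and $\frac q{q+1}$ blue, and set $m=(q+1)W\nu$. This instance has polynomial size.

Assign the red points as in the capacitated optimum. For each of them, add $q$ blue points located at its center. This solution satisfies (1) and has $m$ inliers, so $\mathrm{OPT}\le W\cdot\mathrm{OPT}_c$.

The assumed algorithm therefore returns a solution of cost at most $cW\,\mathrm{OPT}_c\le q$. In particular, at most $q$ blue points are assigned away from their own location.

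Let cluster $s$ have $r_s$ red and $b_s$ blue points. Since the solution is 2-violating,
$$\Big|r_s-\frac{r_s+b_s}{q+1}\Big|\le2 .$$
Summing over the clusters gives $\sum_sr_s\ge W\nu-2k$. Rearranging gives $r_s\le b_s/q+4$, and hence
$$\sum_s(r_s-WU_s)^+\le4k+1 .$$

Discard the red points in excess of $WU_s$ at each center. At least $W\nu-6k-1=W(\nu-\frac12)$ red points remain. Dividing by $W$ gives a flow from the clients to at most $k$ centers. It respects the capacities, has value at least $\nu-\frac12$, and costs at most $c\,\mathrm{OPT}_c$. By Fact A.1, we can assign all $\nu$ clients integrally at cost at most $2c\,\mathrm{OPT}_c$. ∎

## C Flow Rounding

We prove Lemma 5.1 using the network of Bercea et al. (2019), modified so that points may be left unassigned. First scale the fractional assignment down to mass exactly $m-\theta$. The network has the following arcs.

1. From the source to each point $j$: capacity $1$.
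2. From $j\in P_h$ to a node $(s,h)$, whenever $v^s_j>0$: capacity $1$ and cost $d(s,j)^p$.
3. From $(s,h)$ to $s$: bounds $\lfloor v^s(P_h)\rfloor$ and $\lceil v^s(P_h)\rceil$.
4. From $s$ to the sink: bounds $\lfloor|v^s|\rfloor$ and $\lceil|v^s|\rceil$.

The fractional assignment is a feasible flow of value $m-\theta$. Fact A.1 gives an integral flow of value $m$ and cost at most $c/(1-\theta)$. This flow assigns $m$ points, using only pairs with $v^s_j>0$.

By the bounds on the arcs of types 3 and 4, and because $v^s$ is fair,
$$|C_{s,h}|\le v^s(P_h)+1\le u_h|v^s|+1\le u_h(|C_s|+1)+1\le u_h|C_s|+2,$$
$$|C_{s,h}|\ge v^s(P_h)-1\ge l_h|v^s|-1\ge l_h(|C_s|-1)-1\ge l_h|C_s|-2 .$$
Thus the solution is 2-violating. ∎
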